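# Exact Rates for Private Learning of Linear Orders

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Privacy is paid for in training data, and each additional datum must be obtained from another person. It is therefore worth knowing the price exactly. We compute it here for the upwards-closed subsets of the unit interval $I$ under a known measure, and then extend the leading term to other hypothesis classes.

We work with pure differential privacy [12]. We write $\alpha$ for the privacy parameter, $\epsilon$ for the permitted error, $\delta$ for the probability of failure, and $\ell$ for the number of data. No private learner for our class is accurate for all measures at once [3, 10]. Brown [8] showed that, for a known measure without atoms, $O(\alpha^{-1}\epsilon^{-1}\log\frac1{\alpha\epsilon\delta})$ data suffice. For a known measure with atoms, the same paper obtains privacy $\ell^{-1/12}$ and error $O(\ell^{-1/4}\log\ell)$. It also asks how much must be known about the measure.

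The strongest earlier method we know applies the exponential mechanism [16] to a cover of the class or to a prior on it [5, 15]. Chaudhuri and Hsu [10], whose work is closest to ours, give upper bounds in terms of a reference measure and the doubling dimension, as well as lower bounds. The reference measure can be replaced by unlabeled data [2, 4], and Blanchard, Shetty and Rakhlin [6] characterize the families of measures under which all VC classes are privately learnable. For our problem with $\alpha\le1$, standard arguments of this kind already give the order $\alpha^{-1}\epsilon^{-1}\log\delta^{-1}$, and we do not claim that order as new. As far as we know, the optimal rate of decay of the failure probability has not been determined, even for the uniform measure.

We determine the failure probability itself. Throughout the paper,
$$\gamma=1-e^{-\alpha/2}.$$
For every Borel probability measure $\mu$ on $I$ and all $\ell,\epsilon,\alpha$ for which the problem is nontrivial, the least failure probability $\Delta_\mu$ of an $\alpha$-private proper learner satisfies
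$$\tfrac14(1-w\gamma)^{\ell+1}\le\Delta_\mu\le3e\,(1-w\gamma)^\ell .$$
Here $w=w(\mu,\epsilon)$ is explicit, and equals $2\epsilon$ if $\mu$ has no atoms (Theorem 2). In that case $\Delta_\mu/(1-2\epsilon\gamma)^\ell\to1$ as $\alpha,\epsilon\to0$, uniformly in $\ell$ (Theorem 1). The optimal number of data, for proper and improper learners alike, is then
$$(1+o(1))\,\frac{\log\delta^{-1}}{\alpha\epsilon},\qquad\text{uniformly in }\delta\le\tfrac12 .$$
If one knows only that the density lies between $a$ and $b$, the exact rate for proper learners and small $\epsilon$ is given by $w=\epsilon(1+a/b)$ (Theorem 3). This answers Brown's question for density bounds. Finally, for $\epsilon\le1/4$, the rate $1-2\epsilon\gamma$ is asymptotically attainable for *every* class that is learnable under a known atomless measure. It is optimal for every connected class of diameter greater than $2\epsilon$ (Theorem 4).

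The usual exponential mechanism cannot give these bounds. It draws a threshold $t\in I$ with density proportional to $e^{-\alpha m(t)/2}$, where $m(t)$ counts the misclassified data. Its normalizing constant is at most 1, so for the uniform measure and the target $I$ it fails with probability at least $\int_\epsilon^1(1-t\gamma)^\ell dt$. Its exponent is thus at most half the optimal one.

Section 2 contains definitions and a testing bound. In Section 3 we construct a private learner that needs no normalizing constant. Section 4 computes its accuracy for the uniform measure, Section 5 treats nonuniform and imperfectly known measures, and Section 6 treats other classes.

## 2 Learners

Let $(M,\mu)$ be a probability space and $\mathfrak X$ a class of measurable subsets of $M$. We identify sets with their characteristic functions, write $2=\{0,1\}$, and put $d(g,h)=\int|g-h|\,d\mu$. Two elements of $(M\times2)^\ell$ are *adjacent* if they differ in one coordinate.

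**Definition 1.** (i) A *learner* is a Markov kernel $\Lambda$ from $(M\times2)^\ell$ to a measurable space indexing subsets of $M$, with jointly measurable evaluation map. It is *proper* if these subsets belong to $\mathfrak X$.

(ii) It is *$\alpha$-private* if $\Lambda(\eta)(E)\le e^\alpha\Lambda(\eta')(E)$ for all events $E$ and all adjacent $\eta,\eta'$, realizable or not.

**Definition 2.** Draw $x_1,\dots,x_\ell$ independently from $\mu$, label them by a target $X\in\mathfrak X$, and let $Y$ be the learner's output. The *failure probability* of the learner is $\sup_X\Pr[d(X,Y)>\epsilon]$. We write $\Delta_\mu$ for its infimum over $\alpha$-private proper learners.

As in [15], this probability includes the learner's own randomness. Brown averages the error over that randomness instead; Lemma 6 covers that convention.

Our lower bounds use the familiar combination of coupling and group privacy (see [1]), applied at the midpoint of a path between two data sets.

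**Lemma 1.** *Suppose the probability measures $P,P'$ on $M\times2$ have a coupling under which they differ with probability $w$, and put $\rho=1-w\gamma$. For any $\alpha$-private learner and any event $E$,*
$$\Pr_P[Y\notin E]+\Pr_{P'}[Y\in E]\ge\max\Big\{\frac{\rho^{\ell+1}}2,\ \frac{\rho^\ell}{\cosh(\alpha/2)}\Big\}.$$

*Proof.* Couple the samples $\eta,\eta'$ so that they differ in $K\sim\mathrm{Bin}(\ell,w)$ places. Put $u=\Lambda(\eta)(E^c)$ and $v=\Lambda(\eta')(E)$. Comparison with the $j$th data set on a shortest path from $\eta$ to $\eta'$ gives
$$e^{\alpha j}u+e^{\alpha(K-j)}v\ge1 .$$
If $K$ is even, $j=K/2$ yields $u+v\ge e^{-\alpha K/2}$. If $K$ is odd, adding the cases $j=(K\pm1)/2$ yields $u+v\ge e^{-\alpha K/2}/\cosh(\alpha/2)$. Since $\mathbf Ee^{-\alpha K/2}=\rho^\ell$, the second bound follows.

The even values of $K$ alone contribute $\frac12\big(\rho^\ell+(1-w-we^{-\alpha/2})^\ell\big)$, which is at least $\rho^\ell/2$ for even $\ell$. For odd $\ell$, give the learner one more datum, which it ignores. †

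## 3 Privacy by Odds

From here until Section 6, $M=I$ and $\mathfrak X$ is the class of upwards-closed sets. Following an idea of Huber [13], we locate the threshold near the point $t$ at which a test between $t-r$ and $t+r$ is undecided. The difficulty is to release that point privately without weakening the test.

Put $\beta=\alpha/4$, and fix $r\in\mathbf R$ and $\nu>0$. For data $\eta=((x_i,y_i))_{i\le\ell}$ and $t\in\mathbf R$, let
$$Z(t)=\#\{i:y_i=0,\ x_i>t-r\}-\#\{i:y_i=1,\ x_i\le t+r\}+\nu(r-t)_+-\nu(t+r-1)_+ .$$
The last two terms represent artificial data of intensity $\nu$, labeled 0 to the left of $I$ and 1 to its right. Define
$$L(t)=\int_{-\infty}^te^{-\beta Z(u)}du,\qquad R(t)=\int_t^\infty e^{\beta Z(u)}du .$$
The artificial data make both integrals finite. The function $\log(L/R)$ is locally Lipschitz and increases from $-\infty$ to $\infty$. Let $f$ be the Laplace distribution function, so that $f'(z)=e^{-|z|}/2$.

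**Definition 3.** The *odds mechanism* with parameters $r,\nu$ outputs a real number $T$ with distribution function $f(\log(L(t)/R(t)))$.

To run it, draw a Laplace variable $z$ and solve $\log(L/R)=z$. Since $Z$ is piecewise linear with at most $\ell+2$ breakpoints, this can be done in closed form after sorting.

**Lemma 2.** *The odds mechanism is $\alpha$-private for all $r$ and $\nu$.*

*Proof.* The density of $T$ is
$$q(t)=f'\Big(\log\frac{L(t)}{R(t)}\Big)\Big(\frac{e^{-\beta Z(t)}}{L(t)}+\frac{e^{\beta Z(t)}}{R(t)}\Big).$$
Mark with a tilde the quantities belonging to an adjacent data set, and let $D=Z-\tilde Z$. A datum $(x,y)$ contributes $\mathbf 1[t<x+r(1-2y)]-y$ to $Z(t)$. After exchanging the two data sets if necessary, $D$ is therefore one of $\mathbf 1_J$, $1-\mathbf 1_J$, $1+\mathbf 1_J$, where $J$ is an interval.

Fix $t$. We have $\tilde L(t)=e^{\beta d_-}L(t)$ and $\tilde R(t)=e^{-\beta d_+}R(t)$, where $d_-$ lies between the extreme values of $D$ on $(-\infty,t)$, and $d_+$ between those on $(t,\infty)$. As $\log f'$ is 1-Lipschitz,
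$$\Big|\log\frac{\tilde q(t)}{q(t)}\Big|\le\beta\big(d_-+d_++\max\{|D(t)-d_-|,|D(t)-d_+|\}\big).$$
If $0\le D\le1$, the right side is at most $3\beta$. Otherwise $D=1+\mathbf 1_J$ and $d_\pm\in[1,2]$.

If $t\in J$, the right side is $\beta(2+\max d_\pm)\le4\beta$. If $t\notin J$, then $J$ lies on one side of $t$. Hence $\min d_\pm=1$, and the right side is $2\beta\max d_\pm\le4\beta$. †

Since $1-f(z)\le e^{-z}/2$ for every real $z$,
$$\Pr[T\ge t\mid\eta]\le\frac{R(t)}{2L(t)}.\tag{1}$$
The substitution $(x,y)\mapsto(1-x,1-y)$ replaces $T$ by $1-T$ in distribution, so we need only estimate right tails.

## 4 Uniform Measure Accuracy

For later use we allow $\mu$ to have a density with values in $[a,b]$, where $0<a\le1\le b$. The uniform measure is the case $a=b=1$. Extend $\mu$ to a measure $\bar\mu$ on $\mathbf R$ by giving it density 1 outside $I$.

Let $N$ be the random measure with a unit mass at each $x_i$ and density $\nu$ outside $I$. If the target has threshold $\theta\in I$, then almost surely
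$$Z(t)=N(t-r,\theta]-N(\theta,t+r],\tag{2}$$
where $(u,v]$ is empty if $v\le u$.

**Lemma 3.** *Let $\rho>0$ and $\nu=\ell/\rho$. For bounded Borel $g$ of bounded support,*
$$\mathbf E\exp\int g\,dN\le\rho^\ell\exp\Big(\nu\Big[1-\rho+\int(e^g-1)\,d\bar\mu\Big]\Big).$$

*Proof.* With $y=\int_I(e^g-1)d\mu$, the true data contribute the factor $(1+y)^\ell$. This is at most $\rho^\ell e^{\nu(1-\rho+y)}$, by $x\le e^{x-1}$ at $x=(1+y)/\rho$. Outside $I$, use $g\le e^g-1$. †

**Lemma 4.** *Let $0<\epsilon\le1/2$, $w=\epsilon(1+a/b)$ and $\rho=1-w\gamma$. Define $t_\pm$ by $\bar\mu(t_-,\theta]=\bar\mu(\theta,t_+]=\epsilon$. There are $r,\nu$, depending only on $\ell,\epsilon,\alpha,a,b$, such that*
$$\Pr[T\notin(t_-,t_+)]\le3e\,(b/a)\,\rho^\ell .$$

*Proof.* Put $\gamma_1=1-e^{-\beta}$, so that $\gamma_1\le\gamma\le2\gamma_1$. Take
$$\nu=\ell/\rho,\qquad s=\frac1{\nu b(2\gamma-\gamma_1)},\qquad r=\frac\epsilon b-s .$$
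Let $z=t_++\epsilon/b$, and note that $\bar\mu(\theta,z]\ge w$. Since $t_+\ge\theta+\epsilon/b$, the first term of (2) vanishes for $t\ge t_+-s$. Restricting the integral $L(t_+)$ to $[t_+-s,t_+]$ therefore gives
$$\frac{R(t_+)}{L(t_+)}\le\frac1s\int_0^\infty\exp\big(-\beta N(\theta,z-2s]-\beta N(\theta,z-s+u]\big)\,du .$$
The two intervals here are nested, with $\bar\mu$-measures $m_1\ge w-2bs$ and $m_2\ge w-bs+au$. For the corresponding $g$, the bracket in Lemma 3 is
$$w\gamma-(\gamma-\gamma_1)m_1-\gamma_1m_2\le bs(2\gamma-\gamma_1)-a\gamma_1u .$$
Consequently
$$\mathbf E\frac{R(t_+)}{L(t_+)}\le\frac{e\rho^\ell}{s\nu a\gamma_1}=e\,\frac ba\,\frac{2\gamma-\gamma_1}{\gamma_1}\,\rho^\ell\le3e\,\frac ba\,\rho^\ell .$$
Apply (1) and add the symmetric bound for the left tail. †

For small $\alpha$, a slightly larger $r$ brings the constant down to $1+o(1)$.

**Lemma 5.** *Let $\mu$ be uniform, $0<\epsilon,\alpha\le1/2$, and $\rho=1-2\epsilon\gamma$. There are $r,\nu$, independent of $\theta$, such that*
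$$\Pr[|T-\theta|\ge\epsilon]\le(1+C\alpha\log\alpha^{-1})\rho^\ell,$$
*where $C$ is an absolute constant.*

*Proof.* Take $\nu=\ell/\rho$, $m=(\nu\beta)^{-1}\log\alpha^{-1}$ and $r=\epsilon+m$. Put $t=\theta+\epsilon$. For any probability density $p$ on $[0,m]$, the Cauchy–Schwarz inequality gives $L(t)^{-1}\le\int_0^mp(v)^2e^{\beta Z(t-v)}dv$. Hence
$$\mathbf E\frac{R(t)}{L(t)}\le\int_0^m\!\!\int_0^\infty p(v)^2\,\mathbf Ee^{\beta(Z(t+u)+Z(t-v))}\,du\,dv .$$
Write $\bar u=\min\{u,m\}$. By (2), the exponent is $\int g\,dN$, where $g$ takes the nonzero values $2\beta,\ \beta,\ -2\beta,\ -\beta$ on intervals of respective lengths
$$m-\bar u,\qquad v+\bar u,\qquad2\epsilon+m-v,\qquad u+v .$$
In the bracket of Lemma 3, the length $2\epsilon$ contributes $-2\epsilon\gamma$, which cancels $1-\rho$. Applying $e^x-1\le x+x^2$, valid for $|x|\le1$, to the remaining terms bounds the bracket by
$$\beta(2v-u-\bar u)+\beta^2(8m+u).$$

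Since $e^{-\nu\beta\bar u}\le e^{-\nu\beta u}+\alpha$,
$$\int_0^\infty e^{-\nu\beta(\bar u+(1-\beta)u)}du\le\frac1{\nu\beta}\Big(\frac1{2-\beta}+\frac\alpha{1-\beta}\Big).$$
Choose $p(v)$ proportional to $e^{-2\nu\beta v}$, so that $\int_0^mp(v)^2e^{2\nu\beta v}dv=2\nu\beta/(1-\alpha^2)$. Also $e^{8\nu\beta^2m}=\alpha^{-2\alpha}$. Thus
$$\mathbf E\frac{R(t)}{L(t)}\le\rho^\ell\,\frac{\alpha^{-2\alpha}}{1-\alpha^2}\Big(\frac2{2-\beta}+\frac{2\alpha}{1-\beta}\Big)\le(1+C\alpha\log\alpha^{-1})\rho^\ell .$$
Conclude by (1) and symmetry. †

**Theorem 1.** *Let $\mu$ be uniform, $0<\epsilon<1/2$, $\alpha>0$, $\ell\ge1$, and $\rho=1-2\epsilon\gamma$. Then*
$$\max\Big\{\frac\rho4,\ \frac{1-2\epsilon}{\cosh(\alpha/2)}\Big\}\le\frac{\Delta_\mu}{\rho^\ell}\le3e .$$
*If $\alpha\le1/2$, the upper bound may be replaced by $1+C\alpha\log\alpha^{-1}$. The lower bounds also hold for improper learners.*

*Proof.* For the upper bounds, output $\{x\in I:x>T\}$ and apply Lemmas 2, 4 and 5.

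For the lower bounds, let $2\epsilon<w\le1$ and $n=\lfloor1/w\rfloor$. Let $X_j$ have threshold $jw$ for $0\le j\le n$. The events $G_j=\{d(Y,X_j)\le\epsilon\}$ are disjoint. Put $E_j=\bigcup_{i>j}G_i$ for $0\le j<n$.

Let $B$ be the right side of Lemma 1 for this $w$, and let $\Pr_j$ refer to the target $X_j$. Then $\Pr_j[E_j]+\Pr_{j+1}[E_j^c]\ge B$. The events $E_j$ and $E_{j-1}^c$ are disjoint from each other and from $G_j$. Summing over $j$ therefore shows that the failure probabilities of the $n+1$ targets total at least $nB$. Now use $n/(n+1)\ge\max\{1/2,1-w\}$ and let $w\downarrow2\epsilon$. †

## 5 Nonuniform Measures

Atoms can change the rate, because there may be no hypothesis halfway between two targets. A single number accounts for this.

**Definition 4.** Two upwards-closed sets are *$\epsilon$-separated* if no upwards-closed set is within distance $\epsilon$ of both. Let $w(\mu,\epsilon)$ be the infimum of $d(X,X')$ over $\epsilon$-separated pairs.

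If such a pair exists, then $\epsilon\le w\le1$. If none exists, a hypothesis within $\epsilon$ of both $\varnothing$ and $I$ is within $\epsilon$ of every target, and $\Delta_\mu=0$.

**Theorem 2.** *Let $\mu$ be any Borel probability measure on $I$ with an $\epsilon$-separated pair, and put $\rho=1-w(\mu,\epsilon)\gamma$. For all $\alpha>0$ and $\ell\ge1$,*
$$\tfrac14\rho^{\ell+1}\le\Delta_\mu\le3e\,\rho^\ell .$$
*Hence the least number $\ell^*$ of data permitting failure probability at most $\delta\in(0,1)$ satisfies*
$$\frac{\log(1/(4\delta))}{\log\rho^{-1}}-1\le\ell^*\le\frac{\log(3e/\delta)}{\log\rho^{-1}}+1 .$$
*If $\mu$ has no atoms, then $w(\mu,\epsilon)=2\epsilon$ and all of Theorem 1 holds for $\mu$.*

*Proof.* Write $w=w(\mu,\epsilon)$. For the lower bound, apply Lemma 1 to a separated pair $X,X'$ and the event $\{d(Y,X)\le\epsilon\}$, and let $d(X,X')\to w$.

For the upper bound, put $F(x)=\mu[0,x]$, $\theta_X=1-\mu(X)$, and $\Theta=\{\theta_X:X\in\mathfrak X\}$. The class $\mathfrak X$ is a chain closed under unions and intersections. Thus $d(X,X')=|\theta_X-\theta_{X'}|$, and $\Theta$ is compact. For $\theta\in\Theta$, the set $\{x:F(x)>\theta\}$ is upwards-closed and has parameter $\theta$.

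Replace each $x_i$ by $F(x_i)-U_i\,\mu\{x_i\}$, where the $U_i$ are independent and uniform on $I$. The new points are independent and uniform, and almost surely their labels are those of the threshold $\theta=\theta_X$ of the target. For fixed $(U_i)$ the replacement acts on each datum separately, so it preserves privacy. Lemma 4, with $a=b=1$ and accuracy $w/2$, provides a private $T$ with
$$\Pr[|T-\theta|\ge w/2]\le3e\rho^\ell .$$

It remains to round $T$ to a point of $\Theta$. For $\zeta\in\Theta$, let $\zeta^-$ and $\zeta^+$ be the least and greatest points of $\Theta\cap[\zeta-\epsilon,\zeta+\epsilon]$. Set
$$\hat\theta=\sup\big(\{0\}\cup\{\zeta^-:\zeta\in\Theta,\ \zeta<T+w/2\}\big)\in\Theta .$$
This is a monotone, hence measurable, function of $T$.

Suppose $|T-\theta|<w/2$. Then $\theta$ is among the $\zeta$, so $\hat\theta\ge\theta^-$. Every $\zeta$ that occurs is less than $\theta+w$, so either $\zeta\le\theta$ or the pair $\theta,\zeta$ is not separated. In both cases $\zeta^-\le\theta^+$. Thus $\hat\theta\in[\theta^-,\theta^+]$, and the output $\{x:F(x)>\hat\theta\}$ has error at most $\epsilon$.

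If $\mu$ has no atoms, then $\Theta=I$ and $w=2\epsilon$. Lemma 5 may then replace Lemma 4, and the lower bound argument of Theorem 1 applies to targets with parameters $jw'$, where $w'>2\epsilon$. †

The odds mechanism also improves both bounds of [8] under the averaging convention used there. The costs of privacy and confidence become additive, and atoms cost only a constant factor.

**Lemma 6.** *For every Borel probability measure on $I$ there is an $\alpha$-private proper learner such that, for every target and every $\delta\in(0,1)$, with probability at least $1-\delta$ over the data, the error averaged over the learner's randomness is at most $C(\alpha^{-1}+\log(2/\delta))/\ell$. Here $C$ is absolute.*

*Proof.* Make the data uniform as above, take $r=0$ and $\nu=\ell$, and round $T$ to the nearest point of $\Theta$, breaking ties downwards. The error is at most $2|T-\theta|$.

Let $x\ge1$, $v_0=8x/\ell$ and $c=4/(\beta\ell)$. The variable $N(\theta,\theta+v]$ is a binomial plus a nonnegative constant and has mean $\ell v$. By Chernoff's bound it is below $\ell v/2$ with probability at most $e^{-\ell v/8}$. A union bound over $v=2^jv_0$ shows that, with probability at least $1-2e^{-x}$, it is at least $\ell v/4$ for all $v\ge v_0$.

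On that event, for $u\ge v_0+c$ we have $L(\theta+u)\ge c$ and $R(\theta+u)\le ce^{-u/c}$. Integrate (1), and treat the left tail in the same way. For $A=\mathbf E[\,|T-\theta|\mid\eta,(U_i)]$ this gives
$$\Pr[\ell A>16x+64/\alpha]\le4e^{-x}.$$
Hence $\mathbf E\exp((\ell A-64/\alpha)/32)$ is bounded by an absolute constant. By Jensen's inequality the same holds with $\mathbf E[A\mid\eta]$ in place of $A$. Markov's inequality finishes the proof. †

We now suppose that the learner knows only bounds on the density.

**Theorem 3.** *Let $0<a<1<b$, $0<\epsilon<1/2$, $w=\epsilon(1+a/b)$ and $\rho=1-w\gamma$. A single $\alpha$-private proper learner has failure probability at most $3e(b/a)\rho^\ell$ for all probability measures with density in $[a,b]$. Conversely, if*
$$a<\frac{1-w}{1-2\epsilon/b}<b,$$
*then every $\alpha$-private proper learner has worst-case failure probability at least $\rho^{\ell+1}/4$ over these measures. The displayed condition holds for all small $\epsilon$, and for all $\epsilon<1/2$ if $a+b=2$.*

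*Proof.* The upper bound follows from Lemmas 2 and 4.

For the lower bound take $h$ slightly greater than $\epsilon/b$. Let $\mu$ have density $b$ on $[0,h]$ and $a$ on $(h,2h]$, and let $\mu'$ have these two values exchanged. On $(2h,1]$ give both the density $(1-(a+b)h)/(1-2h)$, which lies in $[a,b]$. Use the target $I$ with $\mu$ and the target $(2h,1]$ with $\mu'$.

A threshold at or above $h$ has error greater than $\epsilon$ in the first problem, and a threshold at or below $h$ has error greater than $\epsilon$ in the second. The two labeled distributions can be coupled to differ with probability $(a+b)h$. Apply Lemma 1 and let $h\downarrow\epsilon/b$. †

In particular, if the density is only known to be within $\tau<1$ of 1, the optimal exponent is that of the exactly known measure at accuracy $\epsilon/(1+\tau)$. We do not claim that the factor $b/a$ is sharp.

## 6 Other Hypothesis Classes

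Let $(M,\mu)$ now be any atomless probability space. Without a linear order the odds mechanism is unavailable, but its exponent can still be attained by a learner that is improper and not necessarily efficient. Fix $0<\kappa\le1/10$.

The first step shows that normalization costs little privacy when the best score is always zero.

**Lemma 7.** *Let $\sigma_1,\dots,\sigma_K$ be nonnegative measurable functions of the data, each changing by at most $\alpha$ between adjacent data sets, with $\min_j\sigma_j=0$ on every data set. There is an $\alpha$-private random index $J$ such that, for all data $\eta$ and all real $x$,*
$$\Pr[\sigma_J\ge x\mid\eta]\le K(K/\kappa)^{1/\kappa}e^{-(1-2\kappa)x}.$$

*Proof.* Put $s_0=\kappa^{-1}\log(K/\kappa)$. Let $\psi$ be the continuous function with $\psi(0)=0$, slope $\kappa$ on $[0,s_0]$, and slope $1-2\kappa$ afterwards. Choose $j$ with probability $e^{-\psi(\sigma_j)}/W(\sigma)$, where $W(\sigma)=\sum_je^{-\psi(\sigma_j)}\ge1$. The tail bound follows from $\psi(s)\ge(1-2\kappa)s-s_0$.

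Let $\sigma,\sigma'$ be the score vectors of adjacent data sets. Each numerator changes by a factor of at most $e^{(1-2\kappa)\alpha}$. Traverse in unit time the segment from $\sigma$ to the coordinatewise minimum $\sigma\wedge\sigma'$. One coordinate stays zero, so $W\ge1$ throughout. The derivative of $\log W$ is therefore almost everywhere at most $\alpha(\kappa+Ke^{-\kappa s_0})=2\kappa\alpha$. Hence
$$W(\sigma')\le W(\sigma\wedge\sigma')\le e^{2\kappa\alpha}W(\sigma),$$
and privacy follows. †

Let $k$ be the least even integer with $k\ge\kappa^{-2}$. For a tuple $\pi=(A_1,\dots,A_k)$ of measurable sets, put
$$p_\pi=\frac1k\sum_jA_j,\qquad m_\pi=\min\{p_\pi,1-p_\pi\},\qquad B(\pi)=\int m_\pi\,d\mu .$$
Let $h(p)$ be the point of $I$ nearest to $\frac12+\frac1{2\kappa}(p-\frac12)$, and let $h_\pi=h\circ p_\pi$. This is a softened majority vote.

The next lemma is a coreset argument of the Frank–Wolfe kind [11]. The use of an improper center to improve a constant has a precedent in density estimation [7].

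**Lemma 8.** *Let $V$ be a finite nonempty family of measurable sets with $B(\pi)\le B_0$ for all $\pi\in V^k$. Then some $\pi\in V^k$ satisfies $d(h_\pi,A)\le(1+2\kappa)B_0$ for every $A\in V$.*

*Proof.* Let $\phi$ be an antiderivative of $1-2h$, so that $\phi'$ is $\kappa^{-1}$-Lipschitz. Choose $\pi\in V^k$ maximizing $\int\phi(p_\pi)d\mu$. Replacing $A_j$ by $A\in V$ cannot increase this integral, so
$$0\ge\frac1k\int(1-2h_\pi)(A-A_j)\,d\mu-\frac{d(A,A_j)}{2\kappa k^2}.$$
The integral equals $d(h_\pi,A)-d(h_\pi,A_j)$. A tuple consisting of $k/2$ copies each of $A$ and $A_j$ shows that $d(A,A_j)\le2B_0$. Therefore $d(h_\pi,A)\le d(h_\pi,A_j)+\kappa B_0$.

The average of $d(h_\pi,A_j)$ over $j$ is $\int(h_\pi+(1-2h_\pi)p_\pi)\,d\mu$. Put $u=|p_\pi-\frac12|$. Where $u\ge\kappa$, the integrand is $m_\pi$. Elsewhere $m_\pi\ge1/4$, and the integrand is
$$m_\pi+u-u^2/\kappa\le m_\pi+\kappa/4\le(1+\kappa)m_\pi .$$
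The average is thus at most $(1+\kappa)B_0$. †

We combine these lemmas using bounded test statistics with controlled exponential moments, as in private hypothesis testing [9, 14].

**Theorem 4.** *Let $\mu$ be atomless, $0<\epsilon\le1/4$, $\alpha>0$ and $\rho=1-2\epsilon\gamma$. Suppose each member of $\mathfrak X$ is within $\kappa\epsilon e^{-\alpha}$ of some member of a family $\mathfrak F$ of $Q\ge2$ measurable sets. Then some $\alpha$-private learner has failure probability at most*
$$Q^{2/\kappa^3}\rho^{(1-9\kappa)\ell}.$$
*Consequently, if $(\mathfrak X,d)$ is totally bounded, the least number $\ell^*$ of data needed by a possibly improper $\alpha$-private learner satisfies*
$$\limsup_{\delta\to0}\frac{\ell^*}{\log\delta^{-1}}\le\frac1{\log\rho^{-1}} .$$
*If $(\mathfrak X,d)$ is also connected and has diameter greater than $2\epsilon$, the limit exists and equality holds.*

*Proof.* Put $K=Q^k$, $\lambda=\log\rho^{-1}\ge2\epsilon\gamma$, $B_0=(1-3\kappa)\epsilon$, and $S=-\ell\log(1-2\gamma B_0)$. Since $\rho\ge1/2$,
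$$S=-\ell\log(\rho+6\kappa\epsilon\gamma)\ge(1-6\kappa)\ell\lambda .\tag{3}$$

We first measure the evidence against each member of $\mathfrak F$. For $\pi\in\mathfrak F^k$ and an entry $A$ of $\pi$, let $c_{\pi,A}$ equal $m_\pi/p_\pi$ on $A$ and $m_\pi/(1-p_\pi)$ off $A$. The denominators are positive and $0\le c_{\pi,A}\le1$. Put $w_{\pi,A}=\int c_{\pi,A}\,d\mu$ and
$$s_{\pi,A}=\frac\alpha2\sum_{i=1}^\ell c_{\pi,A}(x_i)\big(2|y_i-A(x_i)|-1\big)-\ell\log(1-\gamma w_{\pi,A}).$$
Let $s_A$ be the maximum of $s_{\pi,A}$ over the tuples containing $A$. It changes by at most $\alpha$ between adjacent data sets.

For each $x$ and each $y\in2$, the sum of $c_{\pi,A_j}(x)$ over those $j$ with $A_j(x)=y$ is $km_\pi(x)$. So when we average $s_{\pi,A_j}$ over $j$, the terms involving the data cancel. Moreover the $w_{\pi,A_j}$ average to $2B(\pi)$. By convexity, on every data set,
$$\frac1k\sum_js_{A_j}\ge-\ell\log(1-2\gamma B(\pi)).\tag{4}$$

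Define the scores
$$\sigma_\pi=\max\big(\{0\}\cup\{S-s_A:A\in\mathfrak F,\ d(h_\pi,A)>(1-\kappa)\epsilon\}\big).$$
We claim that some score is zero on every data set. Let $V=\{A\in\mathfrak F:s_A<S\}$. If $V$ is empty, all scores vanish. Otherwise (4) gives $B(\pi)\le B_0$ on $V^k$. Lemma 8 then provides a $\pi$ with $h_\pi$ within $(1+2\kappa)B_0\le(1-\kappa)\epsilon$ of all of $V$, and $\sigma_\pi=0$.

We may therefore select $\pi$ privately by Lemma 7. The function $h_\pi$ is constant on each cell of the finite partition generated by $\mathfrak F$. Since $\mu$ is atomless, we can fix in advance a set $Y_\pi$ occupying the fraction $h_\pi$ of each cell. The learner outputs $Y_\pi$. It satisfies $d(Y_\pi,A)=d(h_\pi,A)$ for all $A\in\mathfrak F$.

For accuracy, fix a target $X$ and an $A\in\mathfrak F$ with $d(X,A)\le\kappa\epsilon e^{-\alpha}$. For $c\in I$ we have $e^{-\alpha c/2}\le1-\gamma c$. The contribution of one datum to the first term of $s_{\pi,A}$ thus has exponential moment at most
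$$1-\gamma w_{\pi,A}+\kappa\epsilon e^{-\alpha}(e^{\alpha/2}-e^{-\alpha/2})\le(1-\gamma w_{\pi,A})(1+2\kappa\epsilon\gamma).$$
Here we used $1-e^{-\alpha}\le2\gamma$ and $1-\gamma w_{\pi,A}\ge e^{-\alpha/2}$. Hence $\mathbf Ee^{s_{\pi,A}}\le e^{\kappa\ell\lambda}$, and $\mathbf Ee^{s_A}\le Ke^{\kappa\ell\lambda}$.

If $d(Y_\pi,X)>\epsilon$, then $d(h_\pi,A)>(1-\kappa)\epsilon$, and so $\sigma_\pi\ge S-s_A$. By Lemma 7, Jensen's inequality and (3), the failure probability is at most
$$K(K/\kappa)^{1/\kappa}\big(e^{-S}\,\mathbf Ee^{s_A}\big)^{1-2\kappa}\le K^2(K/\kappa)^{1/\kappa}\rho^{(1-9\kappa)\ell}.$$
As $k\le\kappa^{-2}+2$, $\kappa\le1/10$ and $Q\ge2$, the factor in front is at most $Q^{2/\kappa^3}$.

Letting $\delta\to0$ and then $\kappa\to0$ gives the bound on the upper limit. If $\mathfrak X$ is connected with diameter greater than $2\epsilon$, it contains pairs whose distances decrease to $2\epsilon$ from above. No set is within $\epsilon$ of both members of such a pair. Lemma 1 then shows that every $\alpha$-private learner has failure probability at least $\rho^{\ell+1}/4$, which gives the matching lower limit. †

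Total boundedness is necessary for learning to every accuracy under $\mu$, even without privacy [5]. The upper bound of Theorem 4 therefore applies to every learnable class. In particular, for halfspaces or boxes under any known density on $\mathbf R^n$, the coefficient of $\log\delta^{-1}$ is exactly the one we found for a linear order.
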